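# Gridless Sparse Recovery on Nonuniform Arrays: Nearly Linear Time under Restricted Isometry, and Hardness for Linear Programming beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary mismatch in direction-of-arrival (DOA) estimation disappears when the LASSO is posed over the continuum of directions, but the resulting program is regarded as too expensive for large arrays. We study its cost on nonuniform linear arrays of aperture $n$, counting real arithmetic operations. Suppose that the $K$ sources are nonnegative with arbitrary locations, or complex and $5/n$ apart. Suppose also that the regularization parameter exceeds a constant multiple of the noise level, and that the uncorrected on-grid dictionary has a small restricted isometry constant at order $K$ times a polylogarithmic factor. We show that the gridless program can then be solved to high accuracy with logarithmically many applications of the sensing matrix and nearly linear additional work. We also show that every bounded linear feasibility problem is a noiseless gridless DOA problem of nearly the same size. The array in this reduction lacks only a small fraction of its sensors, and it misses the isometry order of the first result by only a polylogarithmic factor. The same reduction applies to partial Fourier basis pursuit and to positive semidefinite Toeplitz completion.

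**Index Terms:** compressed sensing, dictionary mismatch, off-grid targets, atomic norm, nonuniform linear arrays, computational complexity

## I. Introduction

A linear array observes a superposition of steering vectors whose directions vary continuously. Compressed sensing replaces this continuum by a grid, and sources between the grid points then cause an error that persists without noise [1]. A common remedy is to append the derivative of each steering vector to the dictionary [2], [3]. Tan, Yang and Nehorai [4] coupled each amplitude to its derivative coefficient through a joint sparsity penalty. They proved an error bound under a restricted isometry property (RIP) of the enlarged dictionary, and they used first-order iterations because interior point methods were slow. Support recovery for the same penalty is analyzed in [5]. All of these methods accept a Taylor remainder in exchange for speed.

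The gridless LASSO has no such remainder, and its statistical theory is well developed [6]–[10]. Its cost is less well understood. Interior point methods for its semidefinite form spend at least quadratic time in the aperture on each iteration [11]. Exchange and particle methods converge linearly under nondegeneracy assumptions, at rates that depend on the instance [12], [13]. Structured low-rank methods [14], [15] and sparse Fourier algorithms [16] aim at the underlying signal rather than the convex optimum, and the latter choose their own sample positions. On a fixed grid with RIP, by contrast, logarithmically many matrix–vector products solve the LASSO [17]. It is natural to ask whether removing the mismatch must cost more than keeping it.

In this work we answer this question for nonuniform linear arrays. For $K$ nonnegative or separated sources, with regularization above the noise level, the gridless program is solvable in nearly linear time if the nominal dictionary has RIP of order $K$ times a polylogarithmic factor. No condition is placed on the derivative columns, and the solution need not be nondegenerate. When the RIP order falls below $K$ by a polylogarithmic factor, the program can be as hard as general sparse linear programming. We are not aware of a published result of either kind.

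Several of our tools have known origins. The continuation scheme is modeled on [17]. Reproducing filters and the Christoffel function are used for signals without separation in [18]. Our proximal subroutine combines multipole compression [19], [20] with robust interior point methods [21]–[23]. Reductions of linear programs to other structured problems appear in [24], [25], and our routing step uses the randomization idea of [26].

Section II states the model and the two main theorems. Section III proves the hardness theorem. Section IV gives the algorithm, Section V applies it to random arrays, and Section VI concludes. The algorithm is analyzed in the appendices.

We write $e(\theta)=\exp(2\pi\mathrm i\theta)$, $\mathbb T=\mathbb R/\mathbb Z$ and $\langle x,x'\rangle=x^{\mathrm H}x'$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total variation of a measure. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise. Real arithmetic, comparisons and elementary functions have unit cost. *Nearly linear* means linear up to polylogarithmic factors.

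## II. Gridless Model and Complexity Bounds

### A. Compressed Sensing without a Grid

For $n\ge2$, define
$$a(\theta)=n^{-1/2}\big(e(t\theta)\big)_{t=0}^{n-1},\qquad F\mu=\int_{\mathbb T}a(\theta)\,d\mu(\theta),\qquad (F^*v)(\theta)=\langle a(\theta),v\rangle .$$
The measurements are
$$y=\Phi F\mu_0+w,$$
where $\mu_0$ is the scene, $w$ is noise and $\Phi\in\mathbb C^{M\times n}$ is known. For a nonuniform linear array, $\Phi$ selects the occupied positions, up to scale.

Let $U=[a(0),a(1/n),\dots,a(1-1/n)]$, which is unitary. The *nominal dictionary* is $A=\Phi U$.

Let $\mathcal M$ be either the nonnegative measures or the complex measures on $\mathbb T$. The gridless LASSO is
$$\text{(GL)}\qquad \min_{\mu\in\mathcal M}\ J_\lambda(\mu)=\tfrac12\|y-\Phi F\mu\|^2+\lambda\|\mu\|.$$
Minimizers exist by weak compactness. An *$\varepsilon$-solution* is a finitely supported $\mu\in\mathcal M$ with $J_\lambda(\mu)\le\min J_\lambda+\varepsilon$.

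### B. Complexity Bound under Restricted Isometry

**Definition II.1 (RIP).** The constant $\delta_s(A)$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for every $x$ with at most $s$ nonzero entries.

**Theorem II.1.** *Let $\mu_0\in\mathcal M$ have at most $K$ atoms, where $1\le K\le n$. In the complex model, assume also that $n\ge260$ and that the atoms are at least $5/n$ apart. Scale the data so that $\|y\|\le1$ and $0<\lambda\le1$. Let $0<\varepsilon\le1$ and $\Lambda=\log(2n/(\lambda\varepsilon))$. There is an absolute constant $C_0$ such that, if*
$$\|F^*\Phi^{\mathrm H}w\|_\infty\le\frac{\lambda}{56},\qquad \delta_s(A)\le\frac1{56}\quad\text{for } s=\lceil C_0K\Lambda^{10}\rceil,$$
*then a deterministic algorithm finds an $\varepsilon$-solution $\hat\mu$ of (GL) using $O(\Lambda)$ products with $\Phi$ and $\Phi^{\mathrm H}$ and $O(n\Lambda^{15})$ further operations. Moreover,*
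$$\|F\hat\mu-F\mu_0\|\le C\Lambda^2\sqrt K\,\lambda. \tag{1}$$

The proof is in Appendix A.

**Remarks:**

**1.** The optimization error $\varepsilon$ may be far below the noise level. It enters the running time and the RIP order only through its logarithm.

**2.** The algorithm does not need to know $K$. Nonnegative sources may form clusters of any size.

**3.** Bound (1) is a gridless counterpart of the $\sqrt K\lambda$ bound in [4]. It concerns the signal on the whole aperture, including the positions without sensors.

### C. Hardness beyond the Isometry Order

Let $G$ be an integer matrix with $m$ nonzero entries and no zero row or column. Suppose its entries are at most $B\ge2$ in magnitude, and let $\|g\|_\infty\le mB$. Consider
$$\text{(LP)}\qquad\text{find } z \text{ with } \|z\|_\infty\le1,\quad Gz=g.$$
An *$\epsilon$-solution* of (LP) satisfies $\|z\|_\infty\le1$ and $\|Gz-g\|_\infty\le\epsilon$. Linear programs with integer coefficients and bounded variables reduce to this form by slack variables, scaling and bisection on the objective.

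**Theorem II.2.** *Fix $\delta\in(0,1)$. From any instance of (LP) one can construct, in expected time nearly linear in $m\log B$, an aperture $n$ nearly linear in $m\log B$, a row selection matrix $\Phi$ and data $y$ with the following properties.*

*(a) The instance is feasible if and only if $y=\Phi F\mu_0$ for some nonnegative measure $\mu_0$. Every such measure has fewer than $n$ atoms.*

*(b) Suppose the instance is feasible. Let $0<\epsilon\le1$ and $\lambda=(\epsilon/(mB))^{C}$ for a sufficiently large constant $C$. Every $\lambda^2$-solution of (GL), in either model, yields an $\epsilon$-solution of (LP). The conversion takes time nearly linear in $n$ plus the number of atoms.*

*(c) With probability tending to one as $m\to\infty$, at most $\delta n$ positions are unoccupied and $\delta_s(A)\le\delta$ for all $s\le c\delta n/\log^4n$.*

**Remarks:**

**1.** An algorithm for (GL) on arbitrary linear arrays that runs in $n^\alpha\operatorname{poly}(\Lambda)$ time, with $\alpha\ge1$, would solve (LP) in expected time $m^\alpha\operatorname{polylog}(mB/\epsilon)$. We know of no algorithm for (LP) with $\alpha<2$.

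**2.** Take $\delta=1/56$, with $B$ and $1/\epsilon$ polynomial in $m$. Feasible instances then satisfy the hypotheses of Theorem II.1 in the nonnegative model, with $K=n$ and $w=0$, except that the RIP order is too small by a polylogarithmic factor. Thus Theorem II.1 cannot hold with order $cK/\log^4n$ unless (LP) is solvable in nearly linear time. The hard scenes are dense, and the hardness concerns inverse polynomial accuracy.

**3.** Positive semidefinite Toeplitz matrices are the moment matrices of nonnegative measures. Part (a) therefore reduces (LP) to their completion problem.

**4.** The measures in (a) lie on the grid of $n-1$ points, and their mass is observed. When they exist, they are exactly the minimizers of basis pursuit with the corresponding partial Fourier matrix [27]. The reduction therefore applies to that program too.

## III. Linear Programs as DOA Estimation Problems

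We first arrange the equations on a product of cyclic groups. We then express them as pointwise bounds on a function with prescribed spectrum. Finally we convert these bounds into nonnegativity of a scene.

### A. Routing the Equations

Evaluate $Gz$ by additions and repeated doubling, giving each nonzero entry its own copy of its variable. Every operation can be written with equations $u+u'=0$ and $u+u'+u''=0$, and copies can be made along chains of negations. Append the output equations $u=g_i$.

The resulting system has $m'=O(m\log B)$ incidences between variables and equations. Each equation fixes the sum of at most three distinct variables, and each variable occurs in at most three equations. Confine the original variables to $[-1,1]$ and the others to $[-mB,mB]$. This system is equivalent to (LP). Errors of size $\tau$ in its constraints produce errors of size at most $(mB)^{O(1)}\tau$ in (LP).

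Let $p_1<\dots<p_k$ be the first $k$ odd primes, where $k\ge2$ is minimal subject to $\prod(p_i-1)\ge m'$. Chebyshev's estimate gives $k\le p_k=O(\log m')$. Since $\prod p_i/(p_i-1)\le p_k$, we also have $\prod p_i=O(m'p_k^2)$.

A *base point* is an element of $\prod_{i\le k}(\mathbb Z_{p_i}\setminus\{0\})$. A *line in direction $i$* is a set of base points obtained by varying coordinate $i$ and fixing the others.

**Lemma III.1 (Routing).** *In expected nearly linear time, the system can be subdivided so that each equation has a base point and each variable has a line, a type in $\{1,2,3\}$ and one of $O(\log^5m')$ colors, with the following properties.*

1. *The variables of an equation have distinct types, and their lines contain its base point.*
2. *Distinct variables whose lines meet have distinct colors.*
3. *Distinct equations have distinct sets of variables.*

**Proof:** Place every variable and every equation at an independent uniform base point. Give each variable type 1 and any line through its point.

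Consider an incidence $\iota$ between a variable $u$ and an equation. For $0\le i\le k$, let $b_{\iota,i}$ take its first $i$ coordinates from the point of the equation and the rest from the point of $u$. For $1\le i\le k$, introduce a variable $u_{\iota,i}\in[-mB,mB]$ on the line in direction $i$ through $b_{\iota,i-1}$ and $b_{\iota,i}$. With $u_{\iota,0}=u$, impose $u_{\iota,i}+u_{\iota,i+1}=0$ at $b_{\iota,i}$ for $0\le i<k$.

In each original equation, replace every $u$ by its $u_{\iota,k}$ and multiply the right side by $(-1)^k$. Since $k\ge2$, the types along a chain can change at every step and end at any prescribed type. This gives properties 1 and 3.

The incidence graph is bipartite with degree at most three, so it is a union of three matchings. Within one matching and for fixed $i$, the points $b_{\iota,i}$ are independent and uniform. By Chernoff's bound and a union bound, with probability at least $1/2$ every base point occurs $O(k\log m')$ times among all the $b_{\iota,i}$. Repeat the placement until this holds.

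Each line then carries $O(kp_k\log m')$ variables and meets at most $kp_k$ lines. Greedy coloring gives property 2. $\square$

### B. Equations as Pointwise Bounds

Choose three further distinct primes $p_{k+1},p_{k+2},p_{k+3}$ of order $\log^5m'$, larger than $p_k$. Take them large enough that all colors, and one unused *blank* color, are distinct nonzero residues. Put
$$\mathbb G=\prod_{i=1}^{k+3}\mathbb Z_{p_i}.$$
The support of a site $s\in\mathbb G$ is its set of nonzero coordinates. Let $s_I$ be $s$ with the coordinates outside $I$ set to zero. Let $\mathcal I$ consist of the $3k$ sets
$$I_{ij}=(\{1,\dots,k\}\setminus\{i\})\cup\{k+j\},\qquad 1\le i\le k,\quad 1\le j\le3.$$
None of these sets contains another.

Let $\mathcal W$ be the space of real functions $\sum_{I\in\mathcal I}f_I$ in which $f_I$ depends only on the coordinates in $I$. Equivalently, $\mathcal W$ consists of the real functions with spectrum in
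$$\widehat{\mathcal W}=\{\chi:\ \operatorname{supp}\chi\subseteq I\text{ for some }I\in\mathcal I\}.$$
Call a site *low* if its support is a proper subset of a member of $\mathcal I$.

**Lemma III.2 (Reading sums).** *If $f\in\mathcal W$ and $|f|\le\tau$ at all low sites, then for every $s\in\mathbb G$,*
$$\Big|f(s)-\sum_{I\in\mathcal I}f(s_I)\Big|\le|\mathbb G|\,\tau.$$

**Proof:** Möbius inversion gives
$$f(s)=\sum_{J\subseteq\{1,\dots,k+3\}}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f(s_{J'}).$$
If $J$ lies in no member of $\mathcal I$, each $f_I$ is independent of some coordinate in $J$, so the inner sum vanishes. Among the remaining terms, $J'\in\mathcal I$ forces $J=J'$. All other terms are values at low sites, and there are at most $3^{k+3}\le|\mathbb G|$ of them. $\square$

A variable with direction $i$ and type $j$ has a *home site* with support $I_{ij}$. Its nonzero coordinates are the $k-1$ fixed coordinates of the variable's line and, in position $k+j$, the variable's color. Distinct variables have distinct homes.

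An equation has the site $s=(b,c_1,c_2,c_3)$. Here $b$ is its base point, and $c_j$ is the color of its variable of type $j$, or blank if it has none. By Lemma III.1, the homes among the sites $s_I$, $I\in\mathcal I$, are exactly those of the variables of this equation. Distinct equations therefore have distinct sites.

Assign an interval $[c(s)-D(s),\,c(s)+D(s)]$ to every site as follows.

- A home receives the interval of its variable.
- Every other site with support contained in a member of $\mathcal I$ receives $\{0\}$.
- An equation site receives the single point given by its right side.
- Every remaining site receives $[-Y,Y]$, where $Y=3kmB$.

Given a solution of the system, let $v$ equal the variables at their homes and zero elsewhere. Then $f(s)=\sum_Iv(s_I)$ belongs to $\mathcal W$, obeys all the intervals, and satisfies $|f|\le Y$.

Conversely, suppose $f\in\mathcal W$ obeys the intervals to within $\tau$. By Lemma III.2, its values at the homes satisfy the system to within $(mB)^{O(1)}\tau$. After clipping to $[-1,1]$, they give an $(mB)^{O(1)}\tau$-solution of (LP).

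### C. The Array and Its Measurements

**Proof of Theorem II.2:** Choose a prime $q$ of order $\log^5m'$, larger than all the $p_i$. Put $P=2q|\mathbb G|$ and $n=P+1$. Then $n$ is nearly linear in $m'$.

By the Chinese remainder theorem, the grid $\{0,1/P,\dots,1-1/P\}$ is isomorphic to $\{\pm1\}\times\mathbb Z_q\times\mathbb G$. Its characters are indexed by the positions $0\le t<P$.

Choose a map $j:\widehat{\mathcal W}\to\mathbb Z_q$ with $j(\bar\chi)=-j(\chi)$. Let $\Sigma$ be the set of positions of the characters
$$(\sigma,l,s)\longmapsto\sigma\,e\big(j(\chi)l/q\big)\,\chi(s),\qquad\chi\in\widehat{\mathcal W}.$$
The array occupies $\{0,\dots,P\}\setminus\Sigma$. In particular, it occupies positions $0$ and $P$. Parts (a) and (b) will hold for every choice of $j$.

For $f=\sum_\chi\hat f(\chi)\chi\in\mathcal W$, define
$$\tilde f(l,s)=\sum_\chi\hat f(\chi)\,e\big(j(\chi)l/q\big)\,\chi(s).$$
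The real functions with spectrum in $\Sigma$ are exactly the functions $\sigma\tilde f$. Also $\tilde f(0,\cdot)=f$ and $\|\tilde f\|_\infty\le|\mathbb G|\,\|f\|_\infty$.

Use the functions $c,D$ above on the layer $l=0$, and set $c=0$ and $D=|\mathbb G|Y$ on the other layers. Put
$$Z=\sum_{l,s}D(l,s),\qquad x^\circ=\frac{D-\sigma c}{2Z},\qquad y=\Phi Fx^\circ.$$
Here $x^\circ$ is a known signed measure on the grid with total mass one, and $Z=(mB)^{O(1)}$. One fast Fourier transform (FFT) computes $y$.

*Part (a).* A nonnegative measure with data $y$ has moments of orders $0$ and $P$ both equal to one, so it lies on the grid. The real grid measures with data $y$ are
$$x^\circ+\frac{\sigma\tilde f}{2Z}=\frac{D+\sigma(\tilde f-c)}{2Z},\qquad f\in\mathcal W.$$
Such a measure is nonnegative exactly when $|\tilde f-c|\le D$. By Section III-B, this is possible exactly when (LP) is feasible.

*Part (b).* By (a), $\min J_\lambda\le\lambda$. A $\lambda^2$-solution $\mu$ therefore has $\|\mu\|\le1+\lambda$. Each observed moment $\int e(t\theta)\,d\mu$ differs from that of $x^\circ$ by at most $\tau=2\sqrt{n\lambda}$, and $\lambda\le\tau\le1$.

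Write $d\mu=\omega\,d|\mu|$ with $|\omega|=1$. The moments of orders $0$ and $P$ give
$$\int|1-\omega|^2\,d|\mu|\le4\tau,\qquad\int|1-\omega\,e(P\theta)|^2\,d|\mu|\le4\tau.$$
Hence $\int|1-e(P\theta)|^2\,d|\mu|\le16\tau$.

Let $x\ge0$ be obtained by moving each atom of $|\mu|$ from $\theta$ to the nearest grid point $\theta'$. For $0\le t\le P$,
$$|e(t\theta)-e(t\theta')|\le\tfrac\pi2\,|1-e(P\theta)|.$$
By the Cauchy–Schwarz inequality, every observed moment of $x-x^\circ$ has magnitude at most $13\sqrt\tau$. Fourier inversion then gives $f\in\mathcal W$ with
$$\big\|x-x^\circ-\sigma\tilde f/(2Z)\big\|_\infty\le13\sqrt\tau.$$
Since $x\ge0$, this $f$ obeys its intervals to within $26Z\sqrt\tau$. To the same accuracy, $f(s)$ equals the computable number $c(s)+Z\big(x(1,0,s)-x(-1,0,s)\big)$. Section III-B now gives a solution of (LP) with error $(mB)^{O(1)}\lambda^{1/4}\le\epsilon$.

*Part (c).* We use the following form of the RIP theorem for Fourier matrices [28, Ch. 12]. If $M\ge C\gamma^{-2}s\log^4n$ rows of $U$ are drawn independently and uniformly and scaled by $\sqrt{n/M}$, then the resulting matrix has $\delta_s\le\gamma$ with probability at least $1-n^{-\log^3n}$.

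Draw a multiset $\mathcal R$ of $\lfloor\delta n/8\rfloor$ independent uniform positions. For each nontrivial $\chi$, the $q$ possible values of $j(\chi)$ give $q$ distinct positions. The probability that $\mathcal R$ misses all of them is at most $\exp(-q|\mathcal R|/n)=o(1/n)$.

With probability tending to one, we can therefore choose $j$ so that
$$\Sigma\subseteq\mathcal R\cup(P-\mathcal R)\cup\{P/2\}.$$
If this fails, choose any admissible $j$.

Both $\mathcal R$ and $P-\mathcal R$ are uniform samples. With probability tending to one, every $s$-sparse $x$ with $s\le c\delta n/\log^4n$ then satisfies
$$0\le\|x\|^2-\|Ax\|^2=\sum_{t\in\Sigma}|(Ux)_t|^2\le\frac{4|\mathcal R|+s}{n}\,\|x\|^2\le\delta\|x\|^2.$$
Finally, $|\Sigma|\le|\mathbb G|<n/(2q)$, which is at most $\delta n$ for large $m$. $\square$

## IV. Implementation with Fast Algorithms

### A. Proximal Iteration with Continuation

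Distances between the coefficients of nearby atoms say little about distances between signals. We therefore take gradient steps on the signal $x=F\mu$. The proximal step is then the gridless problem on a filled aperture,
$$\min_{\mu\in\mathcal M}\ \tfrac12\|F\mu-z\|^2+\lambda\|\mu\|. \tag{2}$$

> **Gridless Proximal Iteration with Continuation**
>
> **Input:** $\Phi,y,\lambda,\varepsilon$.
>
> **Step 0.** Set $x=0$. Choose $\lambda'\in[1,2)$ such that $\lambda'/\lambda$ is a power of two.
>
> **Step $k$** $(1\le k\le C\Lambda)$. Compute $z=x+\Phi^{\mathrm H}(y-\Phi x)$.
> Solve (2), with parameter $\lambda'$, to accuracy $e^{-C\Lambda}$, obtaining $\mu$.
> Set $x=F\mu$ to accuracy $e^{-C\Lambda}$, and set $\lambda'=\max(\lambda'/2,\lambda)$.
>
> **Output:** the last $\mu$.

### B. The Proximal Step as a Joint Sparse Program

**Lemma IV.1 (Proximal step).** *Suppose that $\Lambda\ge1$ and that $n,\|z\|,\lambda,1/\lambda,1/\varepsilon_1$ are at most $e^{O(\Lambda)}$. Then $O(n\Lambda^{14})$ deterministic operations produce an $\varepsilon_1$-solution $\mu$ of (2) with $O(n\Lambda)$ atoms, together with $F\mu$ to accuracy $\varepsilon_1$.*

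**Proof:** Let $N\in[n,2n)$ be a power of two. Partition $\mathbb T$ into cells with centers $\theta_i=i/N$ and radius $r=1/(2N)$. Then
$$a(\theta_i+ru)=\sum_{j\ge0}b_{ij}u^j,\qquad\|b_{ij}\|\le\pi^j/j!.$$

*Local moments.* In the nonnegative model put $p=1$ and $\ell(X)=X$. In the complex model put $p=2$ and $\ell(X)=2X_{12}$. Then $|\ell(X)|\le\operatorname{tr}X$ for positive semidefinite $p\times p$ matrices $X$. Every $\mu\in\mathcal M$ is the image under $\ell$ of a positive matrix measure with trace $|\mu|$. For $p=2$ and $d\mu=\omega\,d|\mu|$, take the density $\frac12\begin{pmatrix}1&\omega\\\bar\omega&1\end{pmatrix}$.

Let $d=O(\Lambda)$ be odd and let $R=1+\|z\|^2/\lambda$. For Hermitian matrices $X=(X_0,\dots,X_d)$, define the block Hankel matrices $\mathsf H_0=(X_{j+l})$ and $\mathsf H_1=(X_{j+l+1})$, where $0\le j,l\le(d-1)/2$. Put
$$\mathcal L(X)=\operatorname{diag}\big(\mathsf H_0+\mathsf H_1,\ \mathsf H_0-\mathsf H_1,\ R-\operatorname{tr}X_0\big).$$
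With one tuple $X_i$ per cell, consider
$$\min\ \tfrac12\Big\|\sum_i\sum_{j\le d}b_{ij}\,\ell(X_{ij})-z\Big\|^2+\lambda\sum_i\operatorname{tr}X_{i0}\quad\text{s.t.}\quad\mathcal L(X_i)\succeq0\ \text{ for all } i. \tag{3}$$
For $p=d=1$, the Hankel constraint is the cone of the bounded joint sparse program in [4]. The moments of any positive matrix measure on $[-1,1]$ with total trace at most $R$ are feasible.

Conversely, strictly feasible moments have an atomic representing measure, by matrix Gaussian quadrature (cf. [29]). Factor $\mathsf H_0=V^{\mathrm H}V$, let $V_j$ be the block columns of $V$, and put $T=V^{-\mathrm H}\mathsf H_1V^{-1}$. Then $\|T\|<1$, and $TV_j=V_{j+1}$ for $j<(d-1)/2$. It follows that
$$X_j=V_0^{\mathrm H}T^jV_0,\qquad 0\le j\le d.$$
The spectral decomposition of $T$ gives a measure with at most $d+1$ atoms. Jacobi rotations diagonalize $T$ to error $e^{-C\Lambda}$ in $O(\Lambda^5)$ operations, and this error changes the moments by at most $dRe^{-C\Lambda}$.

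A minimizer of (2) has total variation at most $R$. On the feasible set of (3), Taylor truncation changes the signal by at most $NR\sum_{j>d}\pi^j/j!$. It therefore suffices to find a strictly feasible $\varepsilon_1/2$-minimizer of (3). Its signal, the linear term of (3), and all distinct Gram entries $\langle b_{ij},b_{i'j'}\rangle$ are obtained from $O(d)$ FFTs.

*A central point.* Let $X^\circ$ be the moments of $R/(2p)$ times the identity matrix times the arcsine law. A nonnegative polynomial of degree $d$ on $[-1,1]$ is at most $2d+1$ times its arcsine mean, because each Fourier coefficient of a nonnegative function is bounded by its mean. Apply this to $(1\pm u)\|Q(u)\|^2$ for vector polynomials $Q$ of degree at most $(d-1)/2$. We obtain
$$\mathcal L(X^\circ)\succ0,\qquad\mathcal L(X)\preceq4(2d+1)\,\mathcal L(X^\circ)$$
for all strictly feasible $X$, and by continuity for all feasible $X$. Feasible moments also satisfy $\|X_j\|\le R$.

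*Hierarchical structure.* Put $\zeta=e(\theta_i+ru)$ and $\zeta'=e(\theta_{i'}+ru')$. The Gram entries are the Taylor coefficients in $(u,u')$ of
$$\frac{\zeta-\zeta^{1-n}\zeta'^{\,n}}{n(\zeta-\zeta')}.$$
The numerator is a sum of two separated terms and is bounded for complex $|u|,|u'|\le1$.

A proper dyadic arc of cells splits into at most ten end cells and $O(\log N)$ subarcs, each at distance at least five times its length from the complement. Take a subarc of length $h$ and center $\theta_*$, and put $\zeta_*=e(\theta_*)$. For $i$ in this subarc and $i'$ outside the dyadic arc,
$$|\zeta-\zeta_*|\le2\pi h,\qquad|\zeta'-\zeta_*|\ge20h-2\pi h\ge4\pi h.$$
Expand $1/(\zeta-\zeta')$ in powers of $(\zeta-\zeta_*)/(\zeta'-\zeta_*)$. After $O(\Lambda)$ terms the error is $e^{-C\Lambda}$. Cauchy's estimate gives the same bound for each Taylor coefficient. Keep the $O(d)$ rows of the end cells exactly.

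Thus the Hessian block between any two sibling arcs has an explicit approximation of rank $O(\Lambda^2)$. Power series arithmetic computes all the factors in $O(N\Lambda^5)$ operations. Use transposed blocks to preserve symmetry, and add a multiple of the identity equal to the error bound to preserve positive semidefiniteness. With large enough constants, the objective changes by at most $\varepsilon_1/8$ on the feasible set.

Lemma B.1 now applies, with $b,\nu,\Gamma=O(\Lambda)$ and $\rho=O(\Lambda^2)$. Its cost is $O(N\Lambda^{14})$. $\square$

## V. Application to Random Nonuniform Arrays

**Corollary V.1.** *Fix $n,K,\lambda,\varepsilon$ as in Theorem II.1. Draw $M\ge CK\Lambda^{14}$ sensor positions independently and uniformly from $\{0,\dots,n-1\}$, and let $\Phi$ be the selection matrix scaled by $\sqrt{n/M}$. With probability at least $1-n^{-\log^3n}$, the following holds simultaneously for all scenes and noise vectors allowed in Theorem II.1. An $\varepsilon$-solution of (GL) satisfying (1) is found in $O(M\Lambda+n\Lambda^{15})$ operations.*

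**Proof:** The RIP theorem quoted in Section III-C gives the hypothesis on $A$. Each product with $\Phi$ or $\Phi^{\mathrm H}$ costs $O(M+n)$. $\square$

For white Gaussian noise of variance $\sigma^2$, a union bound on an oversampled grid and Bernstein's inequality give $\|F^*\Phi^{\mathrm H}w\|_\infty\le C\sigma\sqrt{\log n}$ with probability at least $1-1/n$. Thus $\lambda=C'\sigma\sqrt{\log n}$ meets the noise condition. It needs no allowance for a Taylor remainder, which [4] had to set empirically.

## VI. Conclusion

For nonnegative or separated sources, under RIP of the nominal dictionary and with regularization above the noise level, removing the grid costs only nearly linear additional work. Slightly beyond that isometry order, a linear array with a few missing sensors can encode any bounded linear feasibility problem of comparable size.

The results are asymptotic. The logarithmic exponents are large, we have not analyzed floating-point error, and we make no claim about practical running times. Planar arrays and complex sources without separation are not covered by Theorem II.1.

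## Appendix A: Proof of Theorem II.1

For a function $Q$, write $[Q]=\operatorname{Re}Q$ in the nonnegative model and $[Q]=|Q|$ in the complex model. Then $\operatorname{Re}\int\bar Q\,d\mu\le\int[Q]\,d|\mu|$ for $\mu\in\mathcal M$.

Let $\|x\|_{\mathcal A}$ be the least total variation of a complex measure $h$ with $Fh=x$. A *bin* is an arc $[j/n,(j+1)/n)$. Among any $s$ bins, at least $s/3$ are pairwise nonadjacent. We use the large sieve [30]: for points $\theta_j$ at least $1/n$ apart, the matrix with columns $a(\theta_j)$ has squared norm at most $2$.

The first lemma controls signals whose spectrum occupies few bins, however the atoms cluster within them.

**Lemma A.1 (Few bins).** *Let $S$ be a union of $s$ bins and let $\ell\ge1$. With $L=C\ell^{3/2}\sqrt{\log2n}$, every complex measure $h$ satisfies*
$$\|Fh\|_{\mathcal A}\le L\sqrt s\,\|Fh\|+14\,|h|(S^c)+14e^{-\ell}\|h\|.$$

**Proof:** The case $s=0$ is trivial. Let $J=\lceil C\ell\log2n\rceil$. If $n<4J$, use $\|x\|_{\mathcal A}\le\sqrt n\,\|x\|$. Otherwise put $m=\lfloor n/(4J)\rfloor$.

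Let $S^+$ be the $1/m$-neighborhood of $S$, which has measure at most $3s/m$. Let $u$ be twice the convolution of $1_{S^+}$ with the Fejér kernel of degree $m-1$. This kernel has mass at least $1/2$ within distance $1/m$ of zero. Hence $0\le u\le2$ everywhere and $u\ge1$ on $S$.

The polynomial $Q=\hat u(0)+2\sum_{j\ge1}\hat u(j)e(j\theta)$ satisfies
$$\operatorname{Re}Q=u,\qquad\|Q\|_{L^2}^2\le24s/m,\qquad\|Q\|_\infty\le C\log2n.$$
The last bound follows from the $L^1$ norm of the Dirichlet kernel.

Let $\psi=\sum_{j\le J}(-\ell Q)^j/j!$ and $\phi=1-\psi$. By the choice of $J$,
$$|\psi-e^{-\ell Q}|\le e^{-\ell}\min(1,\ell|Q|).$$
Since $\operatorname{Re}Q\ge0$, we obtain $|\psi|\le2$ and $|\phi|\le2\ell|Q|$ everywhere, and $|\psi|\le2e^{-\ell}$ on $S$. The frequencies of $\phi$ lie in $\{0,\dots,p\}$, where $p=\lfloor n/4\rfloor$.

Put $x=Fh$ and $X(\theta)=\sqrt n\sum_{t<n}x_te(-t\theta)$. The measures $h$ and $X\,d\theta$ have the same moments of orders $0,\dots,n-1$. Define
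$$h_1=\phi X\,d\theta+\psi h,\qquad h_2=\bar\phi X\,d\theta+\bar\psi h.$$
Then $(Fh_1)_t=x_t$ for $t\le n-1-p$, and $(Fh_2)_t=x_t$ for $t\ge p$. Both measures have total variation at most
$$\sqrt n\,\|\phi\|_{L^2}\|x\|+2|h|(S^c)+2e^{-\ell}\|h\|.$$

Let $\chi_t$ equal one for $|t|\le p$, decrease linearly to zero at $|t|=2p$, and vanish beyond. These are the Fourier coefficients of a de la Vallée Poussin kernel, whose $L^1$ norm is at most $3$. Since $x_t=\chi_t(Fh_1)_t+(1-\chi_t)(Fh_2)_t$, we have $\|x\|_{\mathcal A}\le3\|h_1\|+4\|h_2\|$. Finally, $\sqrt n\,\|\phi\|_{L^2}\le C\ell\sqrt{Js}$. $\square$

Take $\ell=C\Lambda$, so that $L=O(\Lambda^2)$. With a sufficiently large constant, put
$$\kappa=\lceil CL^4K\rceil,\qquad\mathcal N(x)=\|x\|+\frac{\|x\|_{\mathcal A}}{\sqrt\kappa},\qquad\delta=\frac1{56}.$$

**Lemma A.2 (RIP off the grid).** *For all $x,x'\in\mathbb C^n$,*
$$|\langle(\Phi^{\mathrm H}\Phi-I)x,x'\rangle|\le\delta\,\mathcal N(x)\,\mathcal N(x').$$

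**Proof:** Summing the Dirichlet kernel gives $\|U^{\mathrm H}a(\theta)\|_1\le3+\log n$. Hence $\|U^{\mathrm H}x\|_1\le(3+\log n)\|x\|_{\mathcal A}$.

Sort the entries of $U^{\mathrm H}x$ by magnitude and split them into blocks of size $s=\lceil\kappa(3+\log n)^2\rceil$. The block norms sum to at most $\|x\|+\|U^{\mathrm H}x\|_1/\sqrt s\le\mathcal N(x)$. Do the same for $x'$. Since $s=O(K\Lambda^{10})$, we have $\delta_{2s}(A)\le\delta$. Apply this bound to each pair of blocks. $\square$

**Lemma A.3 (Certificate).** *There is a vector $v$ with $[F^*v]\le1$, $\operatorname{Re}\langle v,F\mu_0\rangle=\|\mu_0\|$ and $\|v\|^2\le CK$.*

**Proof:** In the nonnegative model, let $\Pi$ project onto the span of the steering vectors of the sources. As in [18], put $Q(\theta)=\|\Pi a(\theta)\|^2$. This trigonometric polynomial has degree at most $n-1$, takes values in $[0,1]$, equals one at the sources, and has mean at most $K/n$. Write $Q=\operatorname{Re}F^*v$ with $v_0$ real. Then $\|v\|^2\le2n\int Q^2\le2K$.

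In the complex model, let $f_c$ be the largest even integer not exceeding $(n-1)/2$. Then $f_c\ge128$ and the separation is at least $2/f_c$. Under these conditions, [6, Prop. 2.1 and Lemma 2.2] interpolate any unimodular values at the sources by a polynomial of degree $f_c$,
$$Q(\theta)=\sum_j\big(\alpha_j\mathsf K(\theta-\theta_j)+\beta_j\mathsf K'(\theta-\theta_j)\big),$$
with $|Q|\le1$, $|\alpha_j|\le2$ and $|\beta_j|\le1/f_c$. Here $\mathsf K$ is the squared Fejér kernel, normalized by $\mathsf K(0)=1$.

Since $\int\mathsf K=O(1/n)$ and $\int|\mathsf K'|=O(1)$, we have $\int|Q|^2\le\int|Q|\le CK/n$. Take $F^*v=e(-f_c\theta)Q$, choosing the interpolated values so that $F^*v$ matches the phases of $\mu_0$. $\square$

Write $x_0=F\mu_0$. Lemma A.3 gives $\|\mu_0\|\le C\sqrt K\|x_0\|$, so $\mathcal N(x_0)\le2\|x_0\|$. Lemma A.2 and the noise condition then give
$$\tfrac12\|x_0\|^2\le\|\Phi x_0\|^2=\operatorname{Re}\langle y-w,\Phi x_0\rangle\le C\sqrt K\,\|x_0\|.$$
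Therefore
$$\mathcal N(x_0)\le C\sqrt K,\qquad\|\mu_0\|\le CK. \tag{4}$$

All measures to which we apply Lemma A.1 have total variation $e^{O(\Lambda)}$. We write $\eta$ for an error of size $e^{-C'\Lambda}$, where $C'$ can be made as large as needed by enlarging the constants in $\ell$ and in the algorithm. Its value may change from line to line.

In the next two lemmas, $\lambda$ may be replaced by any $\lambda'\in[\lambda,2]$, since the noise condition remains valid. Fix a minimizer $\mu_\lambda$ of (GL), so that $\|\mu_\lambda\|\le1/(2\lambda)$. Put
$$x_\lambda=F\mu_\lambda,\qquad q=\lambda^{-1}F^*\Phi^{\mathrm H}(y-\Phi x_\lambda).$$
Optimality means that $[q]\le1$ and $\operatorname{Re}\int\bar q\,d\mu_\lambda=\|\mu_\lambda\|$.

**Lemma A.4 (The optimum).** *We have $\mathcal N(x_\lambda-x_0)\le CL\sqrt K\lambda$. Moreover, at most $CL^2K$ bins meet the set $\{[q]\ge1/2\}$.*

**Proof:** Put $u=x_\lambda-x_0$. Let $S_0$ be the union of the bins that meet $\{[F^*v]\ge1/2\}$. It contains the support of $\mu_0$, and by the large sieve it has at most $24\|v\|^2\le CK$ bins. Put $m_0=|\mu_\lambda|(S_0^c)$.

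Optimality, Lemma A.3 and Lemma A.1 give, in turn,
$$\begin{aligned}
\|\Phi u\|^2&\le\tfrac\lambda{56}\|u\|_{\mathcal A}+\lambda\big(\|\mu_0\|-\|\mu_\lambda\|\big),\\
\|\mu_\lambda\|-\|\mu_0\|&\ge\operatorname{Re}\langle v,u\rangle+m_0/2,\\
\|u\|_{\mathcal A}&\le CL\sqrt K\|u\|+14m_0+\eta.
\end{aligned}$$
Together these yield
$$\|\Phi u\|^2+\lambda m_0/4\le C\lambda L\sqrt K\|u\|+\lambda\eta. \tag{5}$$
It follows that $\|u\|_{\mathcal A}\le CL\sqrt K\|u\|+\eta$, and hence $\mathcal N(u)\le2\|u\|+\eta$.

If $\|u\|\le\eta$, the first claim holds. Otherwise $\mathcal N(u)\le3\|u\|$, and Lemma A.2 gives $\|\Phi u\|^2\ge\|u\|^2/2$. The first claim then follows from (5).

Now suppose that $s\ge1$ bins meet $\{[q]\ge1/2\}$. Choose $s'=\min(\lceil s/3\rceil,\kappa)$ points of this set in nonadjacent bins. At each of them, $|F^*\Phi^{\mathrm H}\Phi u|\ge\lambda/4$. Let $z$ be the sum of their steering vectors, with phases aligned to these values.

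Then $\|z\|^2\le2s'$ and $\|z\|_{\mathcal A}\le s'$, so Lemma A.2 gives $\|\Phi z\|\le2\sqrt{s'}$. Consequently,
$$s'\lambda/4\le|\langle\Phi z,\Phi u\rangle|\le C\sqrt{s'}\,L\sqrt K\lambda.$$
Thus $s'\le CL^2K<\kappa$, which bounds $s$. $\square$

**Lemma A.5 (Contraction).** *Suppose that $E=\mathcal N(x-x_\lambda)\le\lambda\sqrt\kappa$. One step of the algorithm with parameter $\lambda$ produces $\mu^+$ and $x^+$ such that*
$$\mathcal N(x^+-x_\lambda)\le E/4+\eta,\qquad J_\lambda(\mu^+)-J_\lambda(\mu_\lambda)\le E^2+\eta.$$

**Proof:** Since $\|\Phi\|\le\sqrt{2n}$, both $\|z\|$ and $\|\mu^+\|$ are at most $e^{O(\Lambda)}$. Put
$$u=F\mu^+-x_\lambda,\qquad D=\|\mu^+\|-\operatorname{Re}\int\bar q\,d\mu^+.$$
Let $S$ be the union of the bins counted in Lemma A.4. It contains the support of $\mu_\lambda$, and $D\ge|\mu^+|(S^c)/2$. By the choice of $\kappa$, Lemma A.1 gives
$$\mathcal N(u)\le2\|u\|+28D/\sqrt\kappa+\eta. \tag{6}$$

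Compare the objective of (2) at $\mu^+$ and at $\mu_\lambda$. Using
$$z=x_\lambda+(I-\Phi^{\mathrm H}\Phi)(x-x_\lambda)+\Phi^{\mathrm H}(y-\Phi x_\lambda),$$
we obtain
$$\tfrac12\|u\|^2+\lambda D\le\operatorname{Re}\langle(I-\Phi^{\mathrm H}\Phi)(x-x_\lambda),u\rangle+\eta\le\delta E\,\mathcal N(u)+\eta.$$
Insert (6). Since $28\delta E/\sqrt\kappa\le\lambda/2$ and $2\delta E\|u\|\le\|u\|^2/4+4\delta^2E^2$, this gives
$$\tfrac14\|u\|^2+\tfrac12\lambda D\le4\delta^2E^2+\eta.$$
Substituting back into (6),
$$\mathcal N(u)\le(8\delta+224\delta^2)E+\eta\le E/4+\eta.$$
The error in computing $x^+$ adds only $\eta$. The second claim follows from the identity $J_\lambda(\mu^+)-J_\lambda(\mu_\lambda)=\frac12\|\Phi u\|^2+\lambda D$ and Lemma A.2. $\square$

**Main Proof:** By Lemma A.4 and the choice of $\kappa$, every parameter $\lambda'$ used by the algorithm satisfies
$$\mathcal N(x_{\lambda'}-x_0)\le0.1\,\lambda'\sqrt\kappa.$$
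We claim that each step begins with $\mathcal N(x-x_0)\le0.9\,\lambda'\sqrt\kappa$. This holds initially by (4), since $\lambda'\ge1$. If it holds before a step, Lemma A.5 applies and gives
$$\mathcal N(x^+-x_0)\le0.35\,\lambda'\sqrt\kappa+\eta\le0.9\,(\lambda'/2)\sqrt\kappa.$$
This proves the claim.

After $O(\Lambda)$ steps we have $\lambda'=\lambda$. From then on, Lemma A.5 contracts the distance to $x_\lambda$. After $O(\Lambda)$ further steps, the objective gap is at most $\varepsilon$ and $\|F\hat\mu-x_\lambda\|\le\lambda$. Lemma A.4 now gives (1). Each step uses two matrix products and one call of Lemma IV.1. $\square$

## Appendix B: The Interior Point Subroutine

The method below follows the robust path-following approach of [21], [22]. We prove the version we need, which is deterministic and allows a dense quadratic objective and blocks of growing size. The notation is local to this appendix.

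Arrange $N$ blocks, with $N\ge2$ a power of two, at the leaves of a complete binary tree. A symmetric matrix $H$ has *hierarchical rank $\rho$* if $H_{uu'}=P_uP_{u'}^{\mathrm T}$ for all sibling nodes $u,u'$, where the factors have $\rho$ columns. The factors and the diagonal leaf blocks are given.

**Lemma B.1 (Hierarchical quadratic programs).** *Let $\mathcal L$ be an affine map from $\mathbb R^b$ to Hermitian $\nu\times\nu$ matrices, and suppose that $\mathcal K=\{\mathcal L\succeq0\}$ is bounded. Let a point $x^\circ$ be given with $\mathcal L(x^\circ)\succ0$ and $\mathcal L\preceq\Gamma\mathcal L(x^\circ)$ on $\mathcal K$. Let $f$ be a convex quadratic whose Hessian has hierarchical rank $\rho$, and let $V\ge1+\operatorname{diam}(\mathcal K)\,\|\nabla f(x^\circ,\dots,x^\circ)\|$. For $0<\varepsilon\le1$, a strictly feasible $\varepsilon$-minimizer of $f$ on $\mathcal K^N$ can be found deterministically in*
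$$O\Big(\Gamma\sqrt\nu\,\log\frac{N\Gamma\nu V}{\varepsilon}\cdot N\log^2N\cdot\big((\rho\log N)^3+(b+\nu)^4\big)\Big)$$
*operations.*

**Proof:** Define
$$\varphi(z)=-\log\det\mathcal L(z)+\operatorname{tr}\big(\mathcal L(x^\circ)^{-1}\mathcal L(z)\big).$$
Let $\|\cdot\|_z$ be its Hessian norm and $\|\cdot\|_z^*$ the dual norm. We use the standard consequence of self-concordance [31]: if $\|z'-z\|_z=r<1$, then $z'$ is strictly feasible and the norms at $z$ and $z'$ agree within a factor $1/(1-r)$.

We have $\nabla\varphi(x^\circ)=0$ and
$$\|\nabla\varphi(z)\|_z^*\le\big\|\mathcal L(z)^{1/2}\mathcal L(x^\circ)^{-1}\mathcal L(z)^{1/2}-I\big\|_{\mathrm F}\le\Gamma\sqrt\nu.$$

*Phases.* For $t>0$, put
$$s=t\nabla f(x),\qquad g_i=s_i+\nabla\varphi(x_i),\qquad\gamma_i=\|g_i\|_{x_i}^*.$$
Let $\sigma=1/5000$. Start with $x_i=x^\circ$ and $t=\sigma/V$, so that all $\gamma_i\le\sigma$.

A phase keeps $t$ fixed and reduces $\max_i\gamma_i$ from at most $2\sigma$ to at most $3\sigma/2$. We then multiply $t$ by $1+\sigma/(4\Gamma\sqrt\nu)$. By the gradient bound, this leaves all $\gamma_i\le2\sigma$.

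For a feasible $x'$, put $Y_i=\mathcal L(x_i)^{-1/2}\mathcal L(x_i')\mathcal L(x_i)^{-1/2}\succeq0$. Convexity gives
$$t\big(f(x)-f(x')\big)\le\sum_i\big(\gamma_i\|Y_i-I\|_{\mathrm F}+\nu-\operatorname{tr}Y_i+\Gamma\nu\big)\le3N\Gamma\nu.$$
Thus $O(\Gamma\sqrt\nu\log(N\Gamma\nu V/\varepsilon))$ phases suffice.

*Steps within a phase.* Write $H=t\nabla^2f$. Define $\beta$ by $e^{\beta\sigma}=32N^2$, and put $\alpha=c/\beta$ for a sufficiently small constant $c$. We will maintain reference values satisfying
$$\|x_i-\bar x_i\|_{\bar x_i}^2+\big(\|s_i-\bar s_i\|_{\bar x_i}^*\big)^2\le\alpha^2. \tag{7}$$
Bars denote quantities evaluated at these references. Put
$$\bar D=\operatorname{diag}\big(\nabla^2\varphi(\bar x_i)\big),\quad w_i=e^{\beta\bar\gamma_i},\quad W=\|w\|,\quad h=\alpha/W,\quad p_i=-w_i\bar g_i.$$
A step adds $\Delta=h(H+\bar D)^{-1}p$ to $x$ and $H\Delta$ to $s$.

Suppose that all $\gamma_i\le3\sigma$. By (7) and self-concordance, both $\|g_i-\bar g_i\|_{x_i}^*$ and $|\gamma_i-\bar\gamma_i|$ are $O(\alpha)$. Define $a_i\ge0$ by
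$$a_i^2=\|\Delta_i\|_{\bar x_i}^2+\big(\|(H\Delta)_i\|_{\bar x_i}^*\big)^2.$$
Since $\Delta^{\mathrm T}H\Delta\ge0$, squaring the equation $(H+\bar D)\Delta=hp$ in the $\bar D^{-1}$ norm gives
$$\|a\|\le4\sigma\alpha. \tag{8}$$

The Hessian of $\varphi$ along the step is within a factor $1+O(\alpha)$ of $\bar D_i$. The new residual is therefore $g_i-hw_i\bar g_i$, up to an error of dual norm $O(\alpha a_i)$. Changing to the norm at the new point costs a factor at most $1+2a_i$. Hence
$$\gamma_i^+\le\gamma_i+d_i,\qquad d_i=-hw_i(\gamma_i-C\alpha)+9\sigma a_i,\qquad\|d\|\le\alpha.$$

Let $\Psi=\sum_ie^{\beta\gamma_i}$. Each $e^{\beta\gamma_i}$ lies in $[w_i/2,2w_i]$, so $W\ge\Psi/(2\sqrt N)$.

If $\Psi\ge e^{\beta\sigma}$, the indices with $\gamma_i<\sigma/2$ contribute at most $4Ne^{\beta\sigma}\le W^2/2$ to $W^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\Psi^+-\Psi\le\beta\alpha W\Big(-\frac\sigma8+C\alpha+72\sigma^2+2\beta\alpha\Big)\le-\frac{\beta\alpha\sigma}{32\sqrt N}\,\Psi.$$
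If instead $\Psi<e^{\beta\sigma}$, then $\Psi^+\le2e^{\beta\sigma}$.

At the start of a phase, $\Psi\le Ne^{2\beta\sigma}\le e^{3\beta\sigma}$. This bound persists, which justifies the assumption $\gamma_i\le3\sigma$. After $T=\lceil64\sqrt N/\alpha\rceil$ steps we have $\Psi\le2e^{\beta\sigma}$, and hence all $\gamma_i\le3\sigma/2$.

*Implicit representation.* It remains to perform these steps without visiting every leaf each time. Let $U_v$ be the empty matrix at the root. For a child $u$ of $v$, put $U_u=[(U_v)_u,\ P_u]$, where $(U_v)_u$ denotes the rows belonging to $u$. These matrices have $O(\rho\log N)$ columns.

For a *tag* $\tau=(h,\xi)$ at a node $v$, define the linear maps
$$\Delta_v(\tau)=(H_{vv}+\bar D_v)^{-1}(hp_v-U_v\xi),\qquad S_v(\tau)=hp_v-\bar D_v\Delta_v(\tau).$$
Node $v$ stores the matrix of $\tau\mapsto U_v^{\mathrm T}\Delta_v(\tau)$ and the quadratic form
$$|\tau|_v^2=\Delta_v(\tau)^{\mathrm T}\bar D_v\,\Delta_v(\tau)+S_v(\tau)^{\mathrm T}\bar D_v^{-1}S_v(\tau).$$

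A tag at $v$ is equivalent to the tags $(h,\xi,z_{u'})$ at its child $u$ and $(h,\xi,z_u)$ at its child $u'$, where
$$z_u=P_u^{\mathrm T}\Delta_u(h,\xi,z_{u'}),\qquad z_{u'}=P_{u'}^{\mathrm T}\Delta_{u'}(h,\xi,z_u).$$
This square system is nonsingular. Indeed, a homogeneous solution gives a null vector of $H_{vv}+\bar D_v\succ0$, and so it is zero.

The coefficients of the system are stored at the children. Splitting a tag, or recomputing the data of a node from its children, therefore costs $O((\rho\log N)^3)$. A leaf costs an additional $O((b+\nu)^4)$.

Each node holds a pending tag $\tau_v$, and the current point is
$$(x,s)=(\bar x,\bar s)+\sum_v\big(\Delta_v(\tau_v),S_v(\tau_v)\big),$$
with each term extended by zero. A step adds $h$ to the tag of the root and visits the root. Put $\vartheta=\alpha/(1+\log_2N)$. A visited node does nothing if $|\tau_v|_v\le\vartheta$. Otherwise it *fires*, as follows.

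- An internal node splits its tag, adds the results to the tags of its children, and clears its own tag. It then visits both children and recomputes its data.
- A leaf adds its pending displacement to its references and clears its tag. It then recomputes its data and its contribution to $W^2$.

A leaf changes only when all its ancestors have zero tags, so the representation stays exact. After each step, every tag satisfies $|\tau_v|_v\le\vartheta$. Summing along the path to a leaf gives (7).

*Counting the firings.* Between consecutive firings of a node $v$, the references and tags below $v$ do not change. At both firings, its ancestors have zero tags. The displacement represented by its tag is therefore the sum of the intervening steps restricted to $v$. The same holds from the start of the phase to the first firing.

By the triangle inequality, the norms $\|(a_i)_{i\in v}\|$ of those steps sum to more than $\vartheta$. By (8) and the Cauchy–Schwarz inequality, the $2^j$ nodes at depth $j$ fire at most $T2^{j/2}\alpha/\vartheta$ times in total. Summing over the depths gives $O(N\log^2N)$ firings per phase.

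Building the structure at the start of a phase, and pushing all tags to the leaves at its end, take $O(N)$ node operations. Multiplying by the cost per node and the number of phases proves the lemma. $\square$
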